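\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{que}[thm]{Question}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tS}{\tilde{\mathcal{S}}}
\newcommand{\tX}{\tilde{\mathcal{X}}}
\newcommand{\tPhi}{\tilde{\Phi}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
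\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\tx}{\tilde{\boldsymbol{x}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Span}{Span}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\begin{document}

\title{Algebraic Clustering of Affine Subspaces:\\ An Elementary Proof of Correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Algebraic subspace clustering (ASC) recovers a union of subspaces from sample points by fitting polynomials and differentiating them. Affine subspaces are handled by first passing to homogeneous coordinates. Tsakiris and Vidal proved this procedure correct for points in general position, transversal linear parts and generic translations. Their argument uses projective closures, homogenization of ideals, prime avoidance and the correctness theorem for linear subspaces. We give a short, self-contained proof that needs only linear algebra and the product rule. Its main step is to restrict a vanishing polynomial to a line and read off two coefficients. The proof makes no use of the hypotheses on the linear parts or the translations. We also recover the two companion theorems, that homogeneous coordinates preserve general position and generically preserve transversality.
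\end{abstract}
}

\maketitle

\section{Introduction}
In subspace clustering one observes unlabeled points from several unknown subspaces, and must find the subspaces and assign the points to them. \emph{Algebraic Subspace Clustering} (ASC), introduced by Vidal, Ma and Sastry under the name GPCA \cite{VMS}, solves the noiseless problem for $n$ linear subspaces in closed form. It computes the homogeneous polynomials of degree $n$ that vanish on the data, and takes their gradients at a point as normals to the subspace through that point. The underlying algebra is developed in \cite{Derksen,MYDF,FASC}.

\myparagraph{The known proof for affine subspaces}
When the subspaces are affine, one prepends a coordinate equal to $1$ to each point and runs ASC on the result. The new points all lie in one affine hyperplane, so it is not evident that they are rich enough for ASC. Tsakiris and Vidal \cite{TV} settled the matter in three steps.\footnote{Statement numbers for \cite{TV,VMS,FASC,YLRV} refer to the arXiv versions.} First, the embedding preserves general position \cite[Theorem 15]{TV}. The proof identifies the projective closure of the union, invokes the theorem that describes its ideal by homogenization, and treats a possible drop in degree by means of prime ideals and prime avoidance. Second, the embedding preserves transversality for generic translations \cite[Theorem 16]{TV}, which is shown by expanding minors. Third, these two facts are fed into the correctness theorem for linear subspaces, giving the correctness of ASC for affine subspaces \cite[Theorem 18]{TV}. We know of no other proof. Later analyses of affine subspace clustering \cite{LYV,YLRV} concern self-expressive methods, and \cite[Appendix B.2]{YLRV} quotes the guarantee for ASC with transversality as a core condition.

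\myparagraph{Paper contributions}
We prove all three theorems without quoting any result on ASC or from algebraic geometry. Suppose a homogeneous polynomial $P$ of degree $n$ vanishes on an embedded affine subspace. Let $\tx$ be a point of that subspace and $\bv$ a vector in its linear span. Then
\begin{equation*}
P(\tx+t\bv)=P(\tx)+t\,\bv^\top\nabla P|_{\tx}+\cdots+t^nP(\bv)
\end{equation*}
is the zero polynomial in $t$. Its linear coefficient shows that every gradient is a normal vector. Since an explicit product of linear forms realizes every normal vector as a gradient, correctness follows at once, without either preservation theorem. Its top coefficient gives the preservation of general position, and so replaces the ideal theory of \cite{TV}. The preservation of transversality is a separate application of the rank--nullity theorem.

The ingredients are old. The products of linear forms, and the observation that gradients are normal to the subspaces, come from \cite[Sections 3.2 and 3.4]{VMS}; see also \cite[Section 2.3 and Proposition 56]{FASC}. Restriction to a line is the classical way to study tangency \cite{CLO}. Moreover, \cite[Theorem 3]{VMS} states the gradient formula for linear subspaces without assuming transversality. That hypothesis could therefore also be removed in the affine case by combining that statement with \cite[Theorem 15]{TV}. What we add is a direct argument that relies on neither result.

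\section{Review of Algebraic Subspace Clustering}\label{sec:review}
From the linear theory we need only two definitions. For $\cY\subset\RR^m$, let $\cI_{\cY,n}$ be the vector space of homogeneous polynomials of degree $n$ in $m$ variables that vanish on $\cY$. We write $\cZ(\cI)$ for the set of common real zeros of a family $\cI$ of polynomials, and $[n]=\{1,\dots,n\}$. Let $\Phi=\bigcup_{i=1}^n\cS_i$ be a union of linear subspaces of $\RR^m$.

\begin{dfn}[{\cite[Definition 5]{TV}}]\label{dfn:linear}
A finite set $\cY\subset\Phi$ is in general position in $\Phi$ when $\cZ(\cI_{\cY,n})=\Phi$.
\end{dfn}

\begin{dfn}[\cite{Derksen}]\label{dfn:transversal}
The union $\Phi$ is transversal when every nonempty $J\subset[n]$ satisfies
\begin{equation}\label{eq:transversal}
\codim\bigcap_{i\in J}\cS_i=\min\Big\{m,\ \sum_{i\in J}\codim\cS_i\Big\}.
\end{equation}
\end{dfn}

Given $\cY$ and a point that lies in exactly one of the $\cS_i$, ASC estimates that subspace by the orthogonal complement of the gradients, at the point, of a basis of $\cI_{\cY,n}$.

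\section{Problem Statement and Results}\label{sec:problem}

\subsection{The Affine Problem}
Throughout, $\Psi=\bigcup_{i=1}^n\A_i$ is a union of affine subspaces $\A_i=\cS_i+\bmu_i$ of $\RR^D$, where $\cS_i$ is a linear subspace of codimension $c_i\ge1$. We put $\Phi=\bigcup_{i=1}^n\cS_i$. The task is to recover the $\A_i$ from a finite set $\cX\subset\Psi$.

\begin{dfn}[{\cite[Definition 14]{TV}}]\label{dfn:affine}
The set $\cX$ is in general position in $\Psi$ when the polynomials of degree $n$, homogeneous or not, that vanish on $\cX$ have $\Psi$ as their set of common zeros.
\end{dfn}

\noindent Here ``degree $n$'' may be read as ``exactly $n$'' or as ``at most $n$''. Lemma \ref{lem:degree} shows that the two readings agree.

\subsection{Homogeneous Coordinates}
Define $\phi_0:\RR^D\to\RR^{D+1}$ by $\phi_0(\bx)=\tx=(1,\bx)$, and let $\tX=\phi_0(\cX)$. The span of $\phi_0(\A_i)$ is the linear subspace
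\begin{equation*}
\tS_i=\{(\lambda,\ \lambda\bmu_i+\bu):\ \lambda\in\RR,\ \bu\in\cS_i\},
\end{equation*}
of codimension $c_i$ in $\RR^{D+1}$. Taking $\lambda=1$ and $\lambda=0$ gives
\begin{align}
(1,\by)\in\tS_i&\iff\by\in\A_i,\label{eq:one}\\
(0,\by)\in\tS_i&\iff\by\in\cS_i.\label{eq:zero}
\end{align}
Affine ASC applies ASC to the subset $\tX$ of $\tPhi=\bigcup_{i=1}^n\tS_i$. The theorems of \cite{TV} address the following questions.

\begin{que}\label{que:preserve}
Do general position and transversality survive the embedding $\phi_0$?
\end{que}

\begin{que}\label{que:correct}
Does ASC applied to $\tX$ recover the $\A_i$?
\end{que}

\subsection{Main Theorems}
The first two theorems answer Question \ref{que:preserve}. They contain Theorems 15 and 16 of \cite{TV}, respectively.

\begin{thm}\label{thm:position}
The set $\cX$ is in general position in $\Psi$ exactly when $\tX$ is in general position in $\tPhi$.
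\end{thm}

\begin{thm}\label{thm:transversal}
Suppose that $\Phi$ is transversal, and put $c_J=\sum_{i\in J}c_i$ for $J\subset[n]$.
\begin{enumerate}
\item[(a)] The union $\tPhi$ is transversal if and only if $\bigcap_{i\in J}\A_i=\emptyset$ for every $J$ with $c_J>D$.
\item[(b)] Fix matrices $\bB_i\in\RR^{D\times c_i}$ whose columns are bases of the $\cS_i^\perp$, and let $\bmu_i=\bB_i\ba_i$. The set $\cW$ of all $(\ba_1,\dots,\ba_n)\in\prod_i\RR^{c_i}$ for which $\tPhi$ is not transversal is a union of linear subspaces, one of codimension $c_J-D$ for each $J$ with $c_J>D$. In particular, $\cW$ is a proper algebraic variety of measure zero.
\end{enumerate}
\end{thm}

The main theorem answers Question \ref{que:correct}. It is \cite[Theorem 18]{TV} without the assumptions that $\Phi$ is transversal and that the $\ba_i$ are generic. By relabeling, it applies to each $\A_i$.

\begin{thm}[Correctness of affine ASC]\label{thm:correct}
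Suppose that $\cX$ is in general position in $\Psi$, and let $\bx\in\A_1\setminus\bigcup_{i>1}\A_i$. Take any basis $p_1,\dots,p_s$ of $\cI_{\tX,n}$. Arrange a maximal linearly independent subset of $\nabla p_1|_{\tx},\dots,\nabla p_s|_{\tx}$ as the columns of
\begin{equation*}
\bG=\begin{bmatrix}\bgam^\top\\ \bB\end{bmatrix},\qquad \bgam\in\RR^{\ell},\quad \bB\in\RR^{D\times\ell}.
\end{equation*}
Then $\Span(\bG)=\tS_1^\perp$, the matrix $\bB$ has rank $\ell=c_1$, and
\begin{equation}\label{eq:formula}
\A_1=\Span(\bB)^\perp-\bB(\bB^\top\bB)^{-1}\bgam.
\end{equation}
\end{thm}

From now on $z=(z_0,z_1,\dots,z_D)$ denotes the variables on $\RR^{D+1}$, and $z_1,\dots,z_D$ those on $\RR^D$.

\begin{example}
Let $\A_1,\A_2,\A_3$ be the lines $z_2=1$, $z_2=0$, $z_2=-1$ in $\RR^2$, and let $\cX$ have four points on each. The three planes $\tS_i$ all contain $(0,1,0)$, so $\tPhi$ is not transversal. A cubic vanishing on $\cX$ vanishes on the three lines. Hence $\cX$ is in general position and $\cI_{\tX,3}$ is spanned by $z_2^3-z_0^2z_2$. Its gradient at $(1,\alpha,1)$ is $(-2,0,2)$, and \eqref{eq:formula} returns the $z_1$-axis translated by $(0,1)$, which is $\A_1$.
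\end{example}

\section{Polynomials Vanishing on Unions of Affine Subspaces}\label{sec:tools}
In Section \ref{sec:degree} we rewrite Definition \ref{dfn:affine} in homogeneous coordinates. Section \ref{sec:line} shows that gradients are normal vectors, and Section \ref{sec:product} that normal vectors are gradients. We abbreviate $\cV=\cZ(\cI_{\tX,n})$.

\subsection{The Degree Convention}\label{sec:degree}

\begin{lem}\label{lem:degree}
Under either reading of Definition \ref{dfn:affine}, $\cX$ is in general position in $\Psi$ if and only if $\phi_0^{-1}(\cV)=\Psi$.
\end{lem}
\begin{proof}
Setting $z_0=1$ matches the monomials of degree $n$ in $z_0,\dots,z_D$ with those of degree at most $n$ in $z_1,\dots,z_D$. It therefore maps $\cI_{\tX,n}$ onto the space $E$ of polynomials of degree at most $n$ that vanish on $\cX$, and $\cZ(E)=\phi_0^{-1}(\cV)$.

The elements of $E$ of degree exactly $n$ have the same common zeros, because they span $E$. Indeed, multiplying the equations of $n$ hyperplanes, one containing each $\A_i$, gives such an element $q$, and any $p\in E$ of lower degree equals $(p+q)-q$.
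\end{proof}

\subsection{Restriction to a Line}\label{sec:line}

\begin{lem}\label{lem:line}
Let $P$ be a homogeneous polynomial of degree $n$ that vanishes on $\phi_0(\A_i)$. For all $\bx\in\A_i$ and $\bv\in\tS_i$,
\begin{equation*}
\bv^\top\nabla P|_{\tx}=0\qquad\text{and}\qquad P(\bv)=0.
\end{equation*}
\end{lem}
\begin{proof}
For all $t$ near $0$, the vector $\tx+t\bv\in\tS_i$ has nonzero $z_0$-coordinate. By \eqref{eq:one} it is a multiple of a point of $\phi_0(\A_i)$, so $P(\tx+t\bv)=0$ by homogeneity. Thus $t\mapsto P(\tx+t\bv)$ is the zero polynomial. Its coefficients of $t$ and of $t^n$ are $\bv^\top\nabla P|_{\tx}$ and $P(\bv)$.
\end{proof}

\subsection{Products of Linear Forms}\label{sec:product}

\begin{lem}\label{lem:product}
Let $\bw\in\RR^{D+1}\setminus\bigcup_{i>1}\tS_i$ and $\bh\in\tS_1^\perp$. There is $Q\in\cI_{\tX,n}$ such that $Q(\bw)=\bh^\top\bw$ and, if $\bw\in\tS_1$, also $\nabla Q|_{\bw}=\bh$.
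\end{lem}
\begin{proof}
For $i>1$, since $\bw\notin\tS_i$, we can pick $\bh_i\in\tS_i^\perp$ with $\bh_i^\top\bw=1$. The polynomial
\begin{equation*}
Q(z)=(\bh^\top z)\prod_{i>1}(\bh_i^\top z)
\end{equation*}
vanishes on $\tPhi\supset\tX$, and $Q(\bw)=\bh^\top\bw$. The product rule gives $\nabla Q|_{\bw}=\bh+(\bh^\top\bw)\sum_{i>1}\bh_i$, which equals $\bh$ when $\bw\in\tS_1$.
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proofs}
The three proofs are independent of one another. In particular, correctness needs only Sections \ref{sec:tools} and \ref{sec:proofcorrect}.

\subsection{Proof of Theorem \ref{thm:position}}\label{sec:proofposition}
The inclusion $\cV\subset\tPhi$ holds for every $\cX$. Indeed, if $\bw\notin\tPhi$, choose $\bh\in\tS_1^\perp$ with $\bh^\top\bw\ne0$. Lemma \ref{lem:product} then gives $Q\in\cI_{\tX,n}$ with $Q(\bw)\neq0$.

$(\Rightarrow)$ If $\cX$ is in general position, each $P\in\cI_{\tX,n}$ vanishes on every $\phi_0(\A_i)$ by Lemma \ref{lem:degree}, hence on every $\tS_i$ by Lemma \ref{lem:line}. So $\cV=\tPhi$.

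$(\Leftarrow)$ If $\cV=\tPhi$, then $\phi_0^{-1}(\cV)=\Psi$ by \eqref{eq:one}, and Lemma \ref{lem:degree} applies. \qed

\subsection{Proof of Theorem \ref{thm:transversal}}
(a) For nonempty $J\subset[n]$, write $\A_J$, $\cS_J$, $\tS_J$ for the intersections of the $\A_i$, $\cS_i$, $\tS_i$ over $i\in J$. Consider $z_0$ as a linear functional on $\tS_J$. Its kernel is $\{0\}\times\cS_J$ by \eqref{eq:zero}, and it is nonzero exactly when $\A_J\ne\emptyset$ by \eqref{eq:one}. Rank--nullity gives
\begin{equation*}
\codim\tS_J=
\begin{cases}
\codim\cS_J&\text{if }\A_J\neq\emptyset,\\
\codim\cS_J+1&\text{if }\A_J=\emptyset,
\end{cases}
\end{equation*}
which is the familiar rank test for solvability of a linear system.

If $c_J\le D$, then $c_J=\codim\cS_J\le\codim\tS_J\le c_J$, the last step because codimension is subadditive. So \eqref{eq:transversal} holds for $\tS_J$. If $c_J>D$, then $\codim\cS_J=D$, while \eqref{eq:transversal} asks for $\codim\tS_J=D+1$. This holds exactly when $\A_J=\emptyset$.

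(b) A point $\by$ lies in $\A_i$ if and only if $\bB_i^\top(\by-\bB_i\ba_i)=\bzero$. Hence $\A_J\neq\emptyset$ if and only if $(\ba_i)_{i\in J}$ lies in the image of the linear map
\begin{equation*}
\RR^D\to\RR^{c_J},\qquad \by\mapsto\big((\bB_i^\top\bB_i)^{-1}\bB_i^\top\by\big)_{i\in J}.
\end{equation*}
When $c_J>D$ its kernel $\cS_J$ is zero, so this condition defines a linear subspace $\cW_J\subset\prod_{i=1}^n\RR^{c_i}$ of codimension $c_J-D>0$. By (a), $\cW$ is the union of these finitely many subspaces. It thus has measure zero, and it is the zero set of a polynomial, namely the product of the squared distances to the $\cW_J$. \qed

\subsection{Proof of Theorem \ref{thm:correct}}\label{sec:proofcorrect}
By linearity, $\Span(\bG)=\{\nabla P|_{\tx}:P\in\cI_{\tX,n}\}$. Each such $P$ vanishes on $\phi_0(\A_1)$ by Lemma \ref{lem:degree}, so $\Span(\bG)\subset\tS_1^\perp$ by Lemma \ref{lem:line}. By \eqref{eq:one}, $\tx$ lies in $\tS_1$ and in no other $\tS_i$, so Lemma \ref{lem:product} with $\bw=\tx$ gives the reverse inclusion. Therefore $\Span(\bG)=\tS_1^\perp$ and $\ell=c_1$, and \eqref{eq:one} becomes
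\begin{equation*}
\A_1=\{\by\in\RR^D:\ \bgam+\bB^\top\by=\bzero\}.
\end{equation*}
Taking $\by=\bx$ shows that the row $\bgam^\top=-\bx^\top\bB$ of $\bG$ is a combination of the rows of $\bB$. Hence $\rank\bB=\rank\bG=\ell$, and $\bB^\top\bB$ is invertible. The system $\bgam+\bB^\top\by=\bzero$ has the particular solution $-\bB(\bB^\top\bB)^{-1}\bgam$, and its homogeneous solutions form $\Span(\bB)^\perp$. This is \eqref{eq:formula}. \qed

\begin{remark}
Sets in general position exist in every $\Psi$; compare \cite[Remark 19]{TV}. Start from $\cX=\emptyset$. While some $P\in\cI_{\tX,n}$ and $\by\in\Psi$ have $P(\phi_0(\by))\ne0$, add $\by$ to $\cX$. Each step lowers $\dim\cI_{\tX,n}$, so after at most $\binom{n+D}{n}$ steps $\phi_0(\Psi)\subset\cV$. Since $\cV\subset\tPhi$ (Section \ref{sec:proofposition}), we then have $\phi_0^{-1}(\cV)=\Psi$.
\end{remark}

\section{Conclusions}
The correctness of ASC for affine subspaces comes down to two inclusions. Restricting a vanishing polynomial to a line shows that its gradient is a normal vector, and a product of linear forms shows that every normal vector occurs. The same two computations prove that homogeneous coordinates preserve general position. Transversality is preserved for all translations outside finitely many proper linear subspaces, but it is not needed for recovery when the data are noiseless and the number of subspaces is known.

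\end{document}
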